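# Complementarity Determines the Worst-Case Regret of Combinatorial Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that learns which combination of $N$ items to offer by Thompson sampling with an independent Beta posterior for each item. Published $\sqrt T$ worst-case guarantees for such problems modify the algorithm, by inflating or correlating its samples. We analyze it unmodified. Its regret over $T$ rounds is $\tilde O(T^{1-1/\max\{2,d\}})$, where $d$ measures how many items must improve together to raise the optimal payoff. For semi-bandits with known revenues and costs, $d$ can be read off the edges of the action polytope, and the resulting worst-case exponent is exact for every action set. When $d=1$ we also get sharp dependence on $N$. The algorithm is minimax optimal up to logarithms for matroid semi-bandits and for cascading bandits, which answers an open question of Zhong, Cheung and Tan. Finally, we exhibit a problem on which Thompson sampling with any fixed continuous positive prior has worst-case regret $e^{\Omega(N)}\sqrt T$, although $O(N\sqrt T)$ is achievable.

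## 1 Introduction

A recommendation platform rarely chooses a single item. It chooses a list, a slate or an assignment, and it learns only about the items that the user examines. The usual way to apply Thompson sampling (TS) here is to keep a Beta posterior for each item, draw one sample from each, and offer the combination that is best for the samples.

This algorithm does well in experiments, but its worst case is poorly understood. The standard analysis waits for a round in which every item of the optimal action has an optimistic sample, and such rounds are exponentially rare. For this reason Wang and Tulabandhula (2019), studying recommendation under user fatigue, analyze a variant with correlated and boosted Gaussian samples. The difficulty is sometimes real. Zhang and Combes (2021) show that TS can have regret $\Omega(T^{1-1/m})$ when it chooses between two disjoint sets of $m$ items.

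In this paper we ask on which problems the unmodified algorithm works. The answer depends on the *degree of complementarity* $d$, defined in Section 4. The degree can equal one even when the actions are arbitrarily large.

Our contributions are as follows. First, for monotone problems with adaptive partial feedback, we prove the regret bound $\tilde O(T^{1-1/\max\{2,d\}})$, with a prefactor that is polynomial for fixed $d$ (Theorem 1). Second, we determine the worst-case exponent for every semi-bandit action set with known revenues and costs. In particular, TS has $\tilde O(\sqrt T)$ regret if and only if no edge of the action polytope brings in three or more items (Theorem 2). Third, for $d=1$ we obtain near-minimax bounds, including $\tilde O(\sqrt{NT})$ for cascading bandits (Theorem 3). Fourth, we show that an exponential loss can persist under every fixed regular prior, even in a Markov decision process of horizon three (Theorem 4).

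## 2 Literature Review

### 2.1 Combinatorial semi-bandit problem

Wang and Chen (2018), Hüyük and Tekin (2019) and Perrault et al. (2020) prove gap-dependent bounds for TS with Beta priors. Their general bounds contain the inverse gap raised to a power proportional to the action size. Wang and Chen remove this exponential dependence for matroids. Zhang and Combes (2021) prove the lower bound above, list a worst-case upper bound as unavailable, and ask whether other priors help.

Polynomial guarantees are known for Gaussian variants with inflated variance (Zhang and Combes 2024). The most recent worst-case bounds, $\tilde O(m\sqrt{NT})$ and $\tilde O(\sqrt{mNT})$ for actions of size $m$, are due to Huang et al. (2026). They require, respectively, inflation by $m\log t$ and a shared, inflated Gaussian sample.

### 2.2 Sequential choice bandit problem

For cascading bandits (Kveton et al. 2015), Vial et al. (2022) show that the minimax regret is $\tilde\Theta(\sqrt{NT})$ and attain it with confidence bounds. Zhong et al. (2021) prove $\tilde O(\sqrt{KNT})$ for a correlated Gaussian sampler with lists of length $K$. For Beta priors they give a gap-dependent bound and leave a gap-free bound open. Cao and Sun (2019) add revenues and abandonment to the model. The correlated sampler that Wang and Tulabandhula (2019) use for that model follows Agrawal et al. (2017).

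### 2.3 Techniques

Resampling one arm optimistically while fixing the others is due to Agrawal and Goyal (2013), and Wang and Chen (2018) apply it to subsets. Our use of Cauchy–Schwarz in Theorem 3 resembles the information ratio of Russo and Van Roy (2016).

Theorem 4 uses the negative bias of adaptively collected means (Nie et al. 2018, Shin et al. 2019) under a diffusion scaling (Kuang and Wager 2024). Hamidi and Bayati (2020) earlier accumulated biases over many coordinates to defeat misspecified linear TS.

## 3 Model

There are $N$ items with unknown parameters $u\in[0,1]^N$. Each *trial* of item $i$ succeeds independently with probability $u_i$. An *action* is a possibly randomized rule that performs at most $K$ trials, choosing each in light of the earlier outcomes. The platform observes these trials and collects a payoff. The action set is finite and known.

Under parameters $x$, let $f(a,x)$ be the expected payoff of action $a$, and let $\rho_i(a,x)$ be its expected number of trials of item $i$. Let $V(x)=\max_a f(a,x)$, attained by a fixed measurable choice $a(x)$. We assume the following throughout.

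- **(A1)** $|f(a,x)-f(a,y)|\le\sum_i\rho_i(a,x)|x_i-y_i|$ for all $a,x,y$.
- **(A2)** $V$ is nondecreasing in each coordinate.

Assumption (A1) is the smoothness condition of Wang and Chen (2017). It holds whenever the payoff is a function of the run with values in an interval of length one. To see this, couple the runs under $x$ and $y$: each trial of $i$ separates them with probability $|x_i-y_i|$.

We use three examples.

1. **Semi-bandits.** An action is a set $A$ from a family $\mathcal F\subseteq2^{[N]}$ with $|\mathcal F|\ge2$. Each item of $A$ is tried once, and $f(A,x)=\sum_{i\in A}(r_ix_i-\kappa_i)$. The revenues $r_i\in[0,1]$ and costs $\kappa_i\in[-1,1]$ are known.
2. **Cascading bandits.** An action is a list of $K$ items, or more generally an ordered basis of a matroid. Items are tried until the first success, which pays one.
3. **Fatigue-aware recommendation.** An action is any list of distinct items. A success of item $i$ ends the round and pays $r_i\in[0,1]$. After each failure the user stays with probability $q$, and otherwise leaves at a cost $c\in[0,1]$. An unknown $q$ is treated as one more item. We halve the payoffs so that (A1) holds.

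If $a_t$ is the action in round $t$, the regret over $T\ge2$ rounds is
$$Reg(T;u)=\mathbb E\sum_{t=1}^T\big[V(u)-f(a_t,u)\big].$$
We write $L=10\log(2NKT)$ and $\varepsilon=e^{-L}$. The letter $C$ denotes universal constants, $\mathrm{kl}$ the Bernoulli relative entropy, and $\Phi$ the standard normal distribution function.

## 4 Algorithm

### 4.1 The combinatorial problem

Let $(y_J,x_{-J})$ be the vector that equals $y$ on $J$ and $x$ elsewhere.

**Definition.** The *degree of complementarity* is the least integer $d\ge1$ such that, for all $x\le y$,
$$V(y)-V(x)\le\sum_{J:\,|J|\le d}\big[V(y_J,x_{-J})-V(x)\big].\tag{1}$$

Degree one says that the gain from improving many items is at most the sum of the separate gains. This is the sense in which goods are substitutes in auction theory (Ausubel and Milgrom 2002). The degree never exceeds the largest number of different items that one action may try, and it can be much smaller.

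Call $A,B\in\mathcal F$ *adjacent* if their indicator vectors span an edge of $\mathrm{conv}\{\mathbf 1_S:S\in\mathcal F\}$. Define
$$d(\mathcal F)=\max\{|B\setminus A|: A,B\text{ adjacent}\}.$$

**Lemma 1.** *The function $R(w)=\max_{A\in\mathcal F}\sum_{i\in A}w_i$ satisfies (1) on $\mathbb R^N$ with $d=d(\mathcal F)$. Hence every semi-bandit on $\mathcal F$ has degree at most $d(\mathcal F)$.*

Adjacent matroid bases differ by one exchange, so for them $d(\mathcal F)=1$. Adjacent perfect matchings differ by one alternating cycle, so $d(\mathcal F)=k$ for $k\times k$ assignments. For paths in a layered graph, $d(\mathcal F)$ is the length of the longest single detour.

**Lemma 2.** *Cascading bandits have degree one. Fatigue-aware recommendation satisfies (A2). It has degree one if $q$ is known and degree at most two otherwise.*

### 4.2 Independent Beta priors

**Algorithm 1.** In each round $t$:

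- (a) *Posterior sampling.* Independently for each item, draw $\theta_i(t)\sim\mathrm{Beta}(1+\text{successes of }i,\ 1+\text{failures of }i)$.
- (b) *Action selection.* Play $a_t=a(\theta(t))$.
- (c) *Posterior update.* Add the observed trials to the counts.

The algorithm uses neither $T$ nor $d$.

## 5 Regret Analysis

**Theorem 1 (Main Result).** *Suppose the degree is at most $d$, and let $\Lambda=K^2N(CNL^9)^d$. For every $u$, Algorithm 1 satisfies*
$$Reg(T;u)\le\Lambda\,T^{1-1/\max\{2,d\}}.$$
*If $\max_iu_i\le1-\eta_0$ with $\eta_0>0$, it also satisfies $Reg(T;u)\le\Lambda(\sqrt T+\eta_0^{1-d})$.*

**Theorem 2 (Exact exponent).** *For every family $\mathcal F$, with $d=d(\mathcal F)$, there is $c_{\mathcal F}>0$ such that Algorithm 1 satisfies*
$$c_{\mathcal F}\,T^{1-1/\max\{2,d\}}\le\sup_{r,\kappa,u}Reg(T;u)\le\Lambda\,T^{1-1/\max\{2,d\}}.$$
*Suppose in addition that $d\ge2$, that all sets have equal size, and that some adjacent pair with $|B\setminus A|=d$ has no third member of $\mathcal F$ inside $A\cup B$. Then the lower bound holds already for $r\equiv1$ and $\kappa\equiv0$.*

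The second part covers perfect matchings and layered paths.

**Theorem 3 (Substitutes).** *Suppose the degree is one, and each action tries each item at most once and sees at most $m$ successes, where $1\le m\le N$. Then Algorithm 1 satisfies $Reg(T;u)\le CL^5m\sqrt{NT}$. If the actions are nonadaptive, meaning that the items tried do not depend on the outcomes, then $Reg(T;u)\le CL^5\sqrt{mNT}$.*

Together with Lemmas 1 and 2, these theorems give the following bounds.

| Problem | Regret of Algorithm 1 |
|---|---|
| Cascading bandits, any list length | $\tilde O(\sqrt{NT})$ |
| Matroid semi-bandits of rank $m$ | $\tilde O(\sqrt{mNT})$ |
| Fatigue-aware recommendation, $q$ known | $\tilde O(\sqrt{NT})$ |
| Fatigue-aware recommendation, $q$ unknown | $\tilde O(\mathrm{poly}(N)\sqrt T)$ |
| $k\times k$ assignments, fixed $k\ge2$ | $\tilde\Theta(T^{1-1/k})$ in the worst case |

Up to logarithms, the first two rows match the lower bounds for arbitrary algorithms of Vial et al. (2022) and Lattimore et al. (2018).

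**Proof Sketch:** Write $Reg=Reg_1+Reg_2$, where
$$Reg_1=\mathbb E\sum_t\big[V(u)-V(\theta(t))\big],\qquad Reg_2=\mathbb E\sum_t\big[f(a_t,\theta(t))-f(a_t,u)\big].$$
Concentration controls $Reg_2$. Inequality (1) splits $Reg_1$ into the gains from correcting at most $d$ pessimistic samples. We raise those samples in stages and charge each stage to trials that the algorithm actually performs.

Near the boundary, a step of size $\eta$ needs an event of probability about $\eta^d$. Raising the samples as far as $1-\eta$ therefore costs about $\eta^{1-d}$, and stopping there costs $\eta T$. Balancing the two gives the exponent.

**Key Lemmas:** We generate the outcomes of each item in advance on an i.i.d. *tape*. Let $\Pi_{i,n}$ be the posterior after the first $n$ entries of tape $i$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before round $t$, and let $n_i(t)$ count the trials of $i$ in that history. Suppressing $t$, put
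$$\nu_i=n_i(t)+1,\qquad\omega_i=1+\sqrt{u_i\nu_i},\qquad\sigma_i(x)=\rho_i(a(x),x).$$
Since $V(y)\ge V(x\wedge y)\ge f(a(x),x\wedge y)$, assumption (A1) gives
$$V(x)-V(y)\le\sum_i\sigma_i(x)(x_i-y_i)^+.\tag{2}$$

Let $h^2(p,x)=(\sqrt p-\sqrt x)^2+(\sqrt{1-p}-\sqrt{1-x})^2$. Call a vector $x$ *typical* if every $i$ satisfies $\nu_ih^2(u_i,x_i)\le4L$ and $x_i\in[e^{-3L},1-e^{-3L}]$.

**Lemma 3 (Concentration).** *With probability at least $1-\varepsilon$, we have $\mathbb P_t(\theta(t)\text{ is not typical})\le\varepsilon$ for all $t\le T$. A typical $x$ satisfies*
$$|x_i-u_i|\le\frac{4L\omega_i}{\nu_i},\quad(u_i-x_i)^+\le\frac{8\sqrt L\,u_i}{\omega_i},\quad u_i\le2x_i+\frac{8L}{\nu_i},\quad\mathrm{kl}(u_i,x_i)\le\frac{CL^2}{\nu_i}.\tag{3}$$

**Lemma 4 (Optimism of one item).** *There are variables $W_i\ge0$, each depending only on tape $i$, with $\mathbb EW_i\le CL^{9/2}$ and the following property. With probability at least $1-CNL^2\varepsilon$,*
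$$W_i\,\Pi_{i,n}([y,1])\ge\min\{1,(n+1)(1-y)\}$$
*for all $i$, all $n\le KT$, and all $y\in[0,u_i]$ with $(n+1)(1-y)\ge\varepsilon$.*

The next lemma bounds the exploration that the algorithm expects under its own sample. Define
$$\phi_i(x)=\min\{x_i,1/\nu_i\},\qquad Q_{i,t}=\mathbb E_t[\sigma_i(\theta)\phi_i(\theta)]+K\varepsilon.$$
Let $b\ge1$ bound the trials of one item in a round, and let $m\ge1$ bound the successes in a round. Put $\lambda=1$ for nonadaptive actions and $\lambda=m$ otherwise.

**Lemma 5 (Exploration budget).** *With probability at least $1-2\varepsilon$, we have $\sum_{t,i}Q_{i,t}\le C\lambda bNL^3$.*

Let $\mathcal E$ be the intersection of the events in Lemmas 3–5. Fix $\eta=2^{-k_0}$ for an integer $1\le k_0\le L$, and let $\bar u_i=\min\{u_i,1-\eta\}$. The gain from correcting a group $J$ is
$$G_{J,t}=\mathbb E_t\big[V\big((\theta\vee\bar u)_J,\theta_{-J}\big)-V(\theta)\big].$$

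**Lemma 6 (Gain of a group).** *Let $W_J=\prod_{i\in J}W_i$. On $\mathcal E$, for every nonempty $J$ and every $t\le T$,*
$$G_{J,t}\le C\,2^{|J|}L\,W_J\sum_{i\in J}\big(\omega_i+\eta^{1-|J|}\big)Q_{i,t}.$$

Summing Lemma 6 over groups gives Theorem 1. For Theorem 3 we combine it with a second bound, obtained from the optimal action, in which $\omega_i$ appears in the denominator. The factor $\omega_i$ cancels in the geometric mean of the two bounds.

## 6 Comparison with Other Priors

The exponents above $1/2$ come from parameters near one, so one might hope that a better prior removes the cost of complementarity. Call a prior *regular* if it has a density $\psi(x)\prod_i\pi_i(x_i)$, where $\psi$ is continuous and positive on the closed cube, and each $\pi_i$ is integrable and is continuous and positive at $1/2$. This includes all products of Beta distributions and all continuous positive joint densities.

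**Theorem 4.** *There is $c_1>0$ such that the following holds for all large $N$. There is a problem with $N+1$ items, $K=1$ and payoffs in $[0,1]$, whose minimax regret is $O(N\sqrt T)$, on which exact TS with any regular prior satisfies*
$$\liminf_{T\to\infty}\ \sup_{u\in[1/3,2/3]^{N+1}}\frac{Reg(T;u)}{\sqrt T}\ge e^{c_1N}.$$

The problem has a *gate* item $0$ and items $1,\dots,N$. Let $\alpha=N^{-8}$. Each action tries at most one item, chosen with the probabilities below. The payoff is the outcome of the trial, or $1/2$ if there is none. For a sample $\theta$ we write $x_i=\theta_i-1/2$.

| Action | Gate | Item $i\ge1$ | Sampled advantage over Idle |
|---|---|---|---|
| Idle | $1/2$ | $0$ | $0$ |
| Bundle | $1/2$ | $\alpha$ | $\alpha\sum_{i\ge1}x_i$ |
| Pick$(S)$, $S\subseteq[N]$ | $1/2+1/N$ | $\alpha\mathbf 1\{i\in S\}$ | $x_0/N+\alpha\sum_{i\in S}x_i$ |

While the gate looks good, the items are explored separately and their estimates acquire a negative bias. Once the gate looks bad, the items are worth playing only as a bundle, and the $N$ biases add up.

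This problem is also a Markov decision process with horizon three, $O(N)$ states, known transitions and unknown Bernoulli rewards. The first decision is among Idle, Bundle and Pick. Pick leads with probability $\alpha$ to each of $N$ states, where the learner chooses between item $i$ and the sure payoff. So Theorem 4 applies to posterior sampling for reinforcement learning (Osband et al. 2013). It does not cover priors that change with $T$.

The prior enters the proof only through the next lemma. If item $i$ has $S_i$ successes in $n_i$ trials, let $z_i=(2S_i-n_i)/\sqrt{n_i}$, with $z_i=0$ when $n_i=0$.

**Lemma 7.** *Fix a regular prior. The following hold uniformly in the data on the items not mentioned.*

1. *If $n_i\to\infty$ and $z_i$ stays bounded for each $i\in I$, the posterior law of $(2\sqrt{n_i}\,x_i)_{i\in I}$ is within $o(1)$ in total variation of $\bigotimes_{i\in I}\mathcal N(z_i,1)$.*
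2. *For $i\ne j$, the posterior probability of $\{x_i>0,\ x_j>0\}$ is at least $c'e^{-2z_i^2-2z_j^2}$, where $c'>0$ depends only on the prior.*

## 7 Conclusion

The worst-case regret of TS with independent Beta priors is controlled by the degree of complementarity. For cascading bandits and matroids, no inflation or correlation is needed to reach the minimax rate up to logarithms. For semi-bandits with known revenues and costs, the longest polytope edge gives the exact exponent. We have not optimized the logarithms or the prefactor in Theorem 1. The exact exponent for cost-free semi-bandits outside the class in Theorem 2 remains open.

## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** Let $w\le w'$, with respective maximizers $A$ and $B$. Write $w(S)=\sum_{i\in S}w_i$ and $g(J)=R(w'_J,w_{-J})-R(w)\ge0$.

A polytope lies in the cone generated by its edges at any vertex. Hence
$$\mathbf 1_B-\mathbf 1_A=\sum_k\lambda_k(\mathbf 1_{B_k}-\mathbf 1_A),$$
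with $\lambda_k\ge0$ and each $B_k$ adjacent to $A$. Put $J_k=B_k\setminus A$. Reading off a coordinate $i\notin A$ gives $\sum_{k:\,i\in J_k}\lambda_k\le1$. So each nonempty set occurs among the $J_k$ with total weight at most one.

Next,
$$w'(B_k)-w'(A)\le w'(J_k)-w(A\setminus B_k)\le g(J_k),$$
and $w'_i-w_i\le g(\{i\})$ for $i\in A$. Therefore
$$R(w')-R(w)\le\sum_k\lambda_kg(J_k)+\sum_{i\in A}g(\{i\})\le\sum_{|J|\le d(\mathcal F)}g(J),$$
because the $J_k$ are disjoint from $A$ and $g(\emptyset)=0$. For a semi-bandit, take $w_i=r_ix_i-\kappa_i$. ∎

**Proof of Lemma 2.** For cascading bandits, $V(x)=1-e^{-R(w)}$ with $w_i=-\log(1-x_i)$. Lemma 1 applies with $d=1$, and $s\mapsto1-e^{-s}$ is increasing and subadditive on $[0,\infty)$. This gives (1). Coordinates equal to one are covered by continuity.

For the fatigue model we ignore the halving, and by continuity we take $q<1$. Cao and Sun (2019, Theorem 1) show that it is optimal to list the items whose score
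$$\gamma_i=\frac{r_iu_i-c(1-q)(1-u_i)}{1-q(1-u_i)}$$
is positive, in decreasing order of score. With $p_i=q(1-u_i)$, this list has value $\sum_k\gamma_k(1-p_k)\prod_{j<k}p_j$. Thus
$$V(u,q)=\int_0^\infty\Big(1-\prod_ig_i(z)\Big)dz,\qquad g_i(z)=\begin{cases}p_i&\text{if }\gamma_i>z,\\1&\text{otherwise.}\end{cases}$$

The score is a weighted mean of $r_i$ and $-c$, and it is nondecreasing in $u_i$. So $g_i$ is nonincreasing in $u_i$. For $0\le g'\le g$, telescoping gives
$$\prod_ig_i-\prod_ig'_i\le\sum_i(g_i-g_i')\prod_{j\ne i}g_j.$$
Hence, for fixed $q$, the function $V$ is monotone and has degree one.

The continuation values of a fixed list satisfy $v_j=r_ju_j+(1-u_j)(qv_{j+1}-(1-q)c)$ and $v_{j+1}\ge-c$. By backward induction they are nondecreasing in $q$. This proves (A2).

To get (1) with $d=2$, first raise $q$, and then apply the degree-one inequality at the new $q$. By monotonicity, the resulting gain of item $i$ is at most the gain from raising $u_i$ and $q$ together. ∎

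**Proof of Lemma 3.** Let $P_{n,x}$ be the binomial mass function. After $s$ successes in $n$ trials, the posterior density is $(n+1)P_{n,x}(s)$. Its average over the tape is
$$(n+1)\sum_sP_{n,u_i}(s)P_{n,x}(s)\le(n+1)\Big(\sum_s\sqrt{P_{n,u_i}(s)P_{n,x}(s)}\Big)^2\le(n+1)e^{-nh^2(u_i,x)},$$
since the inner sum equals $(1-h^2/2)^n$. As $h^2\le2$, the expected $\Pi_{i,n}$-mass of the atypical values is at most $3(n+1)e^{-3L}$. Sum over $i$ and $n\le KT$. By Markov's inequality, the total mass exceeds $\varepsilon$ with probability at most $3N(KT+1)^2e^{-2L}\le\varepsilon$.

The first three bounds in (3) follow from $|\sqrt{x_i}-\sqrt{u_i}|\le2\sqrt{L/\nu_i}$. For the fourth, apply the elementary inequality
$$p\log(p/x)-p+x\le\big(2+\log^+(p/x)\big)(\sqrt p-\sqrt x)^2$$
to both outcomes. It gives $\mathrm{kl}(u_i,x_i)\le(2+3L)h^2(u_i,x_i)$. ∎

**Proof of Lemma 4.** Fix $i$ and drop it from the notation. Let $\hat u_n$ be the mean of the first $n$ tape entries, and put
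$$D=\max_{1\le n\le KT}n\,\mathrm{kl}(\hat u_n,u)\mathbf 1\{\hat u_n<u\}.$$
Garivier and Cappé (2011, Theorem 10, with sampling stopped at the first crossing) give
$$\mathbb P(D>\delta)\le e\lceil\delta\log(KT)\rceil e^{-\delta}\qquad\text{for }\delta>1.$$
Set $W=CL^{3/2}e^D\mathbf 1\{D\le L\}$. Integrating the tail gives $\mathbb EW\le CL^{9/2}$. Also $\mathbb P(D>L)\le CL^2\varepsilon$. From now on assume $D\le L$ and $y>0$, the case $y=0$ being trivial.

After $s$ successes and $F=n-s$ failures,
$$\Pi_n([y,1])=\mathbb P(\mathrm{Bin}(n+1,y)\le s)\ge\Phi\big(\mathrm{sgn}(x-y)\sqrt{2\Gamma}\big),$$
where $x=s/(n+1)$ and $\Gamma=(n+1)\mathrm{kl}(x,y)$. The inequality is due to Zubkov and Serov (2013). If $x\ge y$, the right side is at least $1/2$, which suffices.

Suppose $x<y$, and let $\ell(z)=z^s(1-z)^F$. Then
$$e^\Gamma=\frac{\ell(x)}{\ell(y)}\cdot\frac{F+1}{(n+1)(1-y)}.$$
If $n=0$ or $y\le\hat u_n$, the first factor is at most one. Otherwise $\hat u_n<y\le u$, and it is at most $\ell(\hat u_n)/\ell(u)\le e^D$.

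Since $\mathrm{kl}\ge h^2$, we also have $F\le2n(1-u)+2D\le2n(1-y)+2L$. Thus
$$e^\Gamma\le\frac{(2L+3)e^D}{\min\{1,(n+1)(1-y)\}},$$
and in particular $\Gamma\le CL$. The Gaussian bound $\Phi(-\sqrt{2\Gamma})\ge e^{-\Gamma}/(C\sqrt{1+\Gamma})$ completes the proof. ∎

**Proof of Lemma 5.** We first show that, for every action $a$ and every typical $x$,
$$\sum_i\rho_i(a,x)\phi_i(x)\le C\lambda L^2\sum_i\frac{\rho_i(a,u)}{\nu_i}.\tag{4}$$
This is immediate for nonadaptive actions.

In general, let $P_x$ and $P_u$ be the laws of one run of $a$. Let $\Psi\in[0,m]$ be the sum of $\phi_i(x)/x_i$ over the successful trials of the run. The left side of (4) equals $E_x\Psi$. We have $P_x\le2P_u+2(\sqrt{P_x}-\sqrt{P_u})^2$ pointwise, and the squared Hellinger distance is at most the relative entropy. So
$$E_x\Psi\le2E_u\Psi+2m\,\mathrm{KL}(P_u\|P_x)=2\sum_i\rho_i(a,u)\Big[\frac{u_i\phi_i(x)}{x_i}+m\,\mathrm{kl}(u_i,x_i)\Big].$$
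By (3), the bracket is at most $CmL^2/\nu_i$. This proves (4).

Let $Z_t=\sum_i(\text{trials of }i\text{ in round }t)/\nu_i$, which lies in $[0,bN]$. In the $j$th round in which item $i$ is tried, $\nu_i\ge j$. Hence, on every path,
$$\sum_tZ_t\le bN(1+\log T)\le bNL.\tag{5}$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\mathbb E_sZ_s/2-Z_s)/(bN)\big)$ is a supermartingale. Therefore $\sum_t\mathbb E_tZ_t\le4bNL$ with probability at least $1-\varepsilon$.

On the event of Lemma 3, inequality (4) gives $\sum_iQ_{i,t}\le C\lambda L^2\mathbb E_tZ_t+(N+1)K\varepsilon$. Summing over $t$ finishes the proof. ∎

**Proof of Lemma 6.** Fix the history before round $t$. For $i\in J$ and $1\le k\le k_0$, let
$$y_i^k=\min\{u_i,\,1-2^{-k}/\nu_i\}.$$
We construct vectors $\Theta^0=\theta,\Theta^1,\dots,\Theta^{k_0}$ that agree outside $J$. For $i\in J$, let $\Theta_i^k$ be a fresh draw from the posterior conditioned on $[y_i^k,1]$. As an exception, keep $\Theta_i^k=\Theta_i^{k-1}$ if $k\ge2$ and $y_i^k=y_i^{k-1}$. By Lemma 4, the law of $\Theta^k$ has density at most $2^{k|J|}W_J$ with respect to the posterior.

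The coordinates of $\Theta^{k_0}$ are independent, and $\Theta_i^{k_0}$ stochastically dominates $\theta_i\vee\bar u_i$ for $i\in J$. So (A2) and (2) give
$$G_{J,t}\le\sum_{k=1}^{k_0}\sum_{i\in J}\mathbb E_t\big[\sigma_i(\Theta^k)(\Theta_i^k-\Theta_i^{k-1})^+\big].$$

*The terms with $k=1$.* Let $\tilde\theta$ be an independent posterior sample. The law of $(\Theta^1,\theta_J)$ has density at most $2^{|J|}W_J$ with respect to that of $(\theta,\tilde\theta_J)$. When $\theta$ and $\tilde\theta$ are both typical,
$$(\theta_i-\tilde\theta_i)^+\le\min\{\theta_i,\,8L\omega_i/\nu_i\}\le8L\omega_i\phi_i(\theta).$$
The remaining event has probability at most $2\varepsilon$, and $\sigma_i\le K$. So the term is at most $C2^{|J|}W_JL\omega_iQ_{i,t}$.

*The terms with $k\ge2$.* The increment vanishes unless $y_i^{k-1}=1-2^{1-k}/\nu_i$. In that case it is at most $2^{1-k}/\nu_i$, and $\Theta_i^k\ge1/2$. So the increment is always at most $2^{2-k}\phi_i(\Theta^k)$, and the term is at most
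$$4\cdot2^{k(|J|-1)}W_JQ_{i,t}\le4\eta^{1-|J|}W_JQ_{i,t}.$$
There are at most $L$ values of $k$. ∎

**Proof of Lemma 7.** For one item with statistics $n$ and $z$, the likelihood ratio of $1/2+x$ to $1/2$ satisfies
$$\log LR(x)=\frac n2\log(1-4x^2)+\frac{z\sqrt n}2\log\frac{1+2x}{1-2x}\le\frac32z^2-nx^2.\tag{6}$$
To get the inequality, write $\log LR=n\,\mathrm{kl}(\hat u,1/2)-n\,\mathrm{kl}(\hat u,1/2+x)$. Then use $n\,\mathrm{kl}(\hat u,1/2)\le z^2$ and Pinsker's inequality.

*Part 1.* The marginal posterior density on $I$ is proportional to $\bar\psi\prod_{i\in I}\pi_iLR_i$, where $\bar\psi$ is an average of $\psi$ over the other coordinates. All such averages are equicontinuous and bounded away from zero and infinity. With $y=2\sqrt n\,x$, we have $\log LR=zy-y^2/2+o(1)$ locally uniformly. The bound in (6) makes the tails negligible, because $\pi_i$ is integrable and is bounded near $1/2$. So the normalized densities converge in $L^1$.

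*Part 2.* The posterior is within a constant factor of the product posterior for $\psi\equiv1$, so it suffices to treat one item. For a small constant $c''$, we have $\log LR\ge-1-|z|/2$ on $[0,c''/\sqrt{n+1}]$. By (6), the normalizing constant is $O(e^{3z^2/2}/\sqrt{n+1})$. The posterior probability of $x>0$ is therefore at least a constant times $e^{-2z^2}$. ∎

## Appendix B: Proofs of Theorems

**Proof of Theorem 1.**

*Bounding $Reg_2$.* Apply (A1) at $u$, and then Lemma 3:
$$Reg_2\le1+4L\,\mathbb E\sum_{t,i}\rho_i(a_t,u)\Big(\frac1{\nu_i}+\sqrt{\frac{u_i}{\nu_i}}\Big)\le CL^2\big(bN+\sqrt{bmNT}\big).\tag{7}$$
The last step uses Cauchy–Schwarz, (5) and $\sum_i\rho_i(a,u)u_i\le m$.

*Bounding $Reg_1$.* Since $u_i-\bar u_i\le\eta u_i$, inequality (2) gives $V(u)-V(\bar u)\le\eta m$. This difference is zero if $\max_iu_i\le1-\eta$. By (A2) and (1),
$$\mathbb E_t[V(\bar u)-V(\theta)]\le\mathbb E_t[V(\theta\vee\bar u)-V(\theta)]\le\sum_{1\le|J|\le d}G_{J,t}.$$
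The complement of $\mathcal E$ contributes at most $KT\,\mathbb P(\mathcal E^c)\le C$ in total.

Take $b=m=K$. On $\mathcal E$ we have $\sum_{t,i}Q_{i,t}\le\bar Q:=CK^2NL^3$. Also $\sum_{t,i}\nu_iQ_{i,t}\le2KT$, because $\nu_i\phi_i\le1$. By Cauchy–Schwarz,
$$\sum_{t,i}\omega_iQ_{i,t}\le\bar Q+\sqrt{2KT\bar Q}.$$
These bounds are deterministic, and the independence of the tapes gives $\mathbb EW_J\le(CL^{9/2})^{|J|}$. Summing Lemma 6 over the at most $N^d$ groups, we get
$$Reg(T;u)\le\Lambda\big(\sqrt T+\eta^{1-d}\big)+K\eta T\,\mathbf 1\{\max_iu_i>1-\eta\}.$$

For the first claim, take $k_0=\lceil(\log_2T)/\max\{2,d\}\rceil$ and enlarge $C$.

For the second claim, if $\eta_0\ge1/T$, take the largest power of two $\eta\le\min\{\eta_0,1/2\}$. If $\eta_0<1/T$, the second claim follows from the first. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and Lemma 1. The lower bounds embed the two-action construction of Zhang and Combes (2021) in a longest edge. Fix adjacent $A,B$ such that $J=B\setminus A$ has $d$ elements.

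*With revenues and costs.* Choose $w$ with $\|w\|_\infty\le1/2$ whose only maximizers are $A$ and $B$, by a margin of at least $\gamma>0$. Let $r_0=\min\{1/2,\gamma/(3d)\}$. For any $z\in[0,1]$, the payoffs
$$f(S,x)=w(S)+r_0\sum_{i\in S\cap J}(x_i-z)$$
come from admissible revenues and costs. The algorithm plays only $A$ or $B$. It plays $B$ only if $\sum_{i\in J}(\theta_i-z)\ge0$, and playing $A$ reveals nothing about $J$.

Take $u\equiv1$ and $z=1-\eta$, where $\eta=(2T)^{-1/d}/e$. Until $B$ is played, the samples on $J$ are uniform. So $B$ is chosen with probability at most $(d\eta)^d/d!\le1/(2T)$ per round. With probability at least $1/2$ it is never chosen, and the regret is at least $r_0d\eta T/2$. This settles $d\ge2$.

For $d=1$, take $z=1/2$ and $u_i=1/2\pm1/(8\sqrt T)$ on $J$. By Pinsker's inequality, the two laws of the history are within $1/2$ in total variation. One of the two instances therefore has regret at least $r_0\sqrt T/32$.

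*Without costs.* Let $u_i=1$ on $B$, $u_i=1-\eta$ on $A\setminus B$, and $u_i=0$ elsewhere, with $\eta\le1/2$. Every set other than $B$ loses at least $\eta$.

Every set $S\ne A,B$ contains an item outside $A\cup B$. Call a play of such an $S$ *cheap* if all its outside items have been tried fewer than $d$ times. There are at most $dN$ cheap plays. Let $\tau$ be the first round whose play is neither $A$ nor cheap.

Put $\xi_t=\sum_{i\in A}(1-\theta_i(t))$. As the sets have equal size, playing $S$ requires $1-\theta_i(t)\le\xi_t$ for all $i\in S$. On $\{\tau\ge t\}$, each item of $J$ has posterior density at most $dN+1$. An outside item tried at least $d$ times satisfies $\mathbb P_t(1-\theta_i\le\xi)\le\xi^d$ for all $\xi\ge0$. By independence of the samples,
$$\mathbb P_t(\tau=t)\le C_{\mathcal F}\,\mathbb E_t\xi_t^d\qquad\text{on }\{\tau\ge t\}.$$

If also $t\ge2dN+2$, each item of $A$ has been tried at least $t/2$ times. The Beta moment formula then gives
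$$\mathbb E_t(1-\theta_i)^d\le\big(2(F_{i,t}+d)/t\big)^d,$$
where $F_{i,t}$ counts the failures among the first $t$ tape entries.

Let $\mathcal H$ be the event that the first $t_0\ge2dN+2$ rounds play $A$ and see only successes. Samples above $1/2$ on $A$ and below $1/2$ elsewhere force $A$, so $\mathbb P(\mathcal H)\ge4^{-Nt_0}$. Given $\mathcal H$, the variable $F_{i,t}$ is dominated by $\mathrm{Bin}(t,\eta)$. Hence
$$\mathbb P(\tau\le T\mid\mathcal H)\le C'_{\mathcal F}\sum_{t_0<t\le T}(\eta+1/t)^d.$$
Since $d\ge2$, this is at most $1/2$ when $t_0$ is a large constant and $\eta$ is a small constant times $T^{-1/d}$. The regret is then at least $\mathbb P(\mathcal H)\eta T/2$. ∎

**Proof of Theorem 3.** Take $b=1$ and $k_0=\lceil\log_2T\rceil$. Put
$$H_{i,t}=\sigma_i(u)\,\mathbb E_t(u_i-\theta_i)^+,\qquad I=\{i:H_{i,t}\le G_{\{i\},t}\}.$$
The set $I$ is determined by the history. Let $z$ equal $\theta$ on $I$ and $\theta\vee\bar u$ elsewhere. Applying (2) to $V(u)-V(z)$ and (1) to $V(z)-V(\theta)$ gives
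$$\mathbb E_t[V(u)-V(\theta)]\le\eta m+\sum_i\min\{H_{i,t},G_{\{i\},t}\}.$$

On $\mathcal E$, Lemmas 3 and 6 give
$$H_{i,t}\le C\sqrt L\,\sigma_i(u)u_i/\omega_i,\qquad G_{\{i\},t}\le CLW_i\omega_iQ_{i,t}.$$
Bound each minimum by the geometric mean and apply Cauchy–Schwarz:
$$\sum_{t,i}\min\{H_{i,t},G_{\{i\},t}\}\le CL^{3/4}\Big(T\sum_i\sigma_i(u)u_iW_i\Big)^{1/2}\Big(\sum_{t,i}Q_{i,t}\Big)^{1/2}.$$
We have $\sum_i\sigma_i(u)u_i\le m$. Lemmas 4 and 5 and Jensen's inequality therefore yield
$$Reg_1\le CL^{9/2}\sqrt{\lambda mNT}+m+C.$$
Together with (7), this proves the theorem when $N\le mT$.

Suppose $N>mT$. By (A1), $|f(a,x)-f(a,0)|\le m$ for all $a$ and $x$. So each round of the algorithm has regret at most $4m$, and $4mT\le4\sqrt{mNT}$. ∎

**Proof of Theorem 4.** Each of the $2^N+2$ actions is a distribution over $N+2$ arms, counting the sure payoff as an arm. Exp4 therefore has regret at most $\sqrt{2T(N+2)\log(2^N+2)}$ (Lattimore and Szepesvári 2020, Theorem 18.1). It remains to prove the lower bound for TS.

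*Step 1: a negative bias.* Let $B$ be a standard Brownian motion and $\varphi(s)=\Phi(B(s)/\sqrt s)$. By the law of the iterated logarithm, $1/\varphi$ is almost surely integrable at zero. Define the stopping time $\tau\le1$ by $\int_0^\tau ds/\varphi(s)=1$. The strong Markov property and Itô's formula give
$$\mathbb E\frac{B(\tau+1)}{\tau+1}=\mathbb E\frac{B(\tau)}{\tau+1}=-\int_0^1\frac{\mathbb E[B(s)\mathbf 1\{\tau>s\}]}{(1+s)^2}\,ds.$$

Fix $s\in(0,1)$ and condition on the Brownian bridge over $[0,s]$, which is independent of $B(s)$. As $B(s)$ runs over $\mathbb R$, the integral $\int_0^s1/\varphi$ decreases from $\infty$ to $s$. So $\{\tau>s\}$ is the event that $B(s)$ exceeds a finite threshold. It follows that $\mathbb E[B(s)\mathbf 1\{\tau>s\}]>0$, and the displayed quantity is negative.

For $\beta\in(0,1/20)$, define $\tau^-\le\tau\le\tau^+\le1+3\beta$ and $Y$ by
$$\int_0^{\tau^-}\frac{ds}\varphi=1-3\beta,\qquad\int_{2\beta}^{\tau^+}\frac{ds}{\varphi+\beta}=1,\qquad Y=\max_{\tau^-+1-\beta\le s\le\tau^++1+8\beta}\frac{B(s)}s.$$
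As $\beta\to0$, we have $\tau^\pm\to\tau$. Also $|Y|\le2\max_{s\le3}|B(s)|$. By dominated convergence, we can fix universal constants $\beta,\gamma>0$ with $\mathbb EY<-2\gamma$. Then fix $M>1$ such that
$$\Phi(-M\sqrt\beta)<\beta,\qquad\int_1^\infty\Phi\big(-(M-1)\sqrt s\big)\,ds<\beta.$$

*Step 2: the instance and its tapes.* Fix a large $N$ and let $T\to\infty$. Set
$$n=\lceil e^{-\gamma^2N/5}T\rceil,\qquad v=\alpha n,\qquad u_0=\frac12-\frac{2M}{\sqrt n},\qquad u_i=\frac12+\frac1{N\sqrt v}\quad(i\ge1).$$
Let $S_i(j)$ count the successes among the first $j$ entries of tape $i$.

By Donsker's theorem, the processes $(2S_i(\lfloor sv\rfloor)-\lfloor sv\rfloor)/\sqrt v$, for $i\ge1$, converge to independent Brownian motions $B_i$ with drift $2/N$. On $[0,3]$, their joint law has relative entropy $6/N$ from the driftless law. Define $\varphi_i,\tau_i^\pm,Y_i$ from $B_i$ as in Step 1. For large $N$, the law of large numbers, Gaussian tails and Pinsker's inequality show that, with probability at least $1/2$,
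$$\sum_iY_i\le-\gamma N,\qquad\max_{i\ge1,\,s\le3}|B_i(s)|\le\beta N.\tag{8}$$

For the gate, $\sqrt n\,\big(S_0(\lfloor sn\rfloor)/\lfloor sn\rfloor-1/2\big)$ converges to $g(s)=B_0(s)/(2s)-2M$, where $B_0$ is an independent standard Brownian motion. Brownian motion has full support on compact intervals and grows sublinearly. So the event
$$g>M\text{ on }[\beta/4,(1+\beta)/2],\qquad g<-M\text{ on }[(1+2\beta)/2,\infty)\tag{9}$$
has a probability $c_0>0$ that does not depend on $N$.

By Skorokhod's representation, we may assume that these convergences are almost sure and locally uniform, with all other randomness independent of the tapes. We work on the intersection of (8) and (9). Below, $o(\cdot)$ is meant in probability with $N$ fixed.

We repeatedly use the martingale law of large numbers. Uniformly over time intervals, the number of rounds in which an event occurs is within $o(n)$ of the sum of its conditional probabilities. In particular,
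$$t/2-o(n)\le n_0(t)\le(1/2+1/N)t+o(n).$$
For $i\ge1$, write $s_i(t)=n_i(t)/v$.

*Step 3: the first $n$ rounds.* We claim that
$$\tau_i^--o(1)\le s_i(n)\le\tau_i^++o(1).\tag{10}$$
For $\beta n\le t\le n$, event (9) and Lemma 7(1) give $\mathbb P_t(x_0\le0)\le\beta+o(1)$. Whenever $x_0>0$, TS plays Pick$(\{i\ge1:x_i>0\})$.

Fix $\delta\in(0,\beta)$, and apply Lemma 7(1) to the items $0$ and $i$. If $s_i\ge\delta$, the probability of trying $i$ in such a round lies between $\alpha((1-\beta)\varphi_i(s_i)-o(1))$ and $\alpha(\varphi_i(s_i)+\beta+o(1))$. The function $\varphi_i$ is continuous and positive on $[\delta,3]$. Applying the law of large numbers on short blocks, we see that in the time scale $t/n\in[\beta,1]$ every limiting trajectory satisfies
$$(1-\beta)\varphi_i(s_i)\le\dot s_i\le\varphi_i(s_i)+\beta\qquad\text{while }s_i\ge\delta.$$
Since $s_i(\beta n)\le\beta+o(1)$, this gives the upper bound in (10). It also gives the lower bound provided that $s_i(2\beta n)\ge\delta$, because $(1-\beta)(1-2\beta)>1-3\beta$.

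To verify this condition, let $z_{i,j}=(2S_i(j)-j)/\sqrt j$, with $z_{i,0}=0$. The statistic $z_0$ is bounded during these rounds. So Lemma 7(2) shows that, given the tapes, the expected number of these rounds spent with $s_i<\delta$ is at most
$$O(n)\cdot\Sigma_\delta,\qquad\Sigma_\delta=v^{-1}\sum_{j\le\delta v}e^{2z_{i,j}^2}.$$
The implied constant does not depend on $\delta$ or $T$.

By Hoeffding's maximal inequality, the maximum of $e^{z_{i,j}^2/8}$ over a dyadic block of indices $j\le\delta v$ has bounded expectation. Summing over the blocks gives $\mathbb E\Sigma_\delta^{1/16}\le C\delta^{1/16}+o(1)$. So the probability that $s_i(2\beta n)<\delta$ vanishes as $T\to\infty$ and then $\delta\to0$. This proves (10).

*Step 4: Pick is rare after round $n$.* Let $t_1$ and $t_2$ be the rounds of the $n$th and the $\lceil(1+\beta)n\rceil$th play of Bundle after round $n$, or $\infty$ if there is no such play. Consider the rounds after $n$ and up to $\min\{t_2,T\}$, for as long as all $s_i\le3$.

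If Pick$(S)$ is played with $x_0\le-1/\sqrt n$, then $\sqrt v\sum_{i\in S}x_i\ge N^3$. Some $i\in S$ then has $\sqrt v\,x_i\ge N^2$. So every play of Pick falls into one of four cases.

1. The round satisfies $t\le(1+3\beta)n$. There are at most $3\beta n$ such rounds.
2. The round is later and $x_0>-1/\sqrt n$. By (9) and $n_0(t)\ge t/4$, this has probability at most $\Phi(-(M-1)\sqrt{t/n})+o(1)$. It occurs at most $\beta n+o(n)$ times.
3. Some $i\in S$ has $s_i<\beta/N$. Each such round tries $i$ with probability $\alpha$. Summing over $i$, there are at most $\beta n+o(n)$ such rounds.
4. Some $i$ has $s_i\ge\beta/N$ and $\sqrt v\,x_i\ge N^2$. By (8) and Lemma 7(1), $2\sqrt v\,x_i$ is asymptotically normal, with mean $B_i(s_i)/s_i\le N^2$ and variance at most $N/\beta$. For large $N$, this case occurs at most $NTe^{-\beta N^3/2}+o(n)\le\beta n+o(n)$ times.

Pick is thus played at most $6\beta n+o(n)$ times. By (10), $s_i\le\tau_i^++1+7\beta+o(1)<3$. So the restriction $s_i\le3$ never binds.

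*Step 5: Bundle is rare.* From round $t_1$ to round $\min\{t_2,T\}$, we have $s_i\ge\tau_i^-+1-o(1)$. So every $s_i$ lies in the interval that defines $Y_i$. By (8) and Lemma 7(1), the variable $2\sqrt v\sum_{i\ge1}x_i$ is then asymptotically normal, with mean at most $-\gamma N$ and variance at most $2N$.

Bundle requires this variable to be nonnegative. For large $N$, it is therefore played in this period at most
$$Te^{-\gamma^2N/4}+o(n)\le\beta n/2+o(n)$$
times. Hence $t_2>T$ with probability tending to one on our event.

It follows that Idle is played in at least $T-3n\ge T/2$ rounds, with probability at least $c_0/2-o(1)$. Each of these rounds loses $\alpha/\sqrt v=N^{-4}/\sqrt n$ against Bundle. Therefore
$$\liminf_{T\to\infty}\frac{Reg(T;u)}{\sqrt T}\ge\frac{c_0}4\,N^{-4}e^{\gamma^2N/10}.$$
For large $N$ this is at least $e^{c_1N}$, with $c_1=\gamma^2/20$. The threshold on $N$ does not depend on the prior. ∎
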